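\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\Can}{\mathit{Can}}
\newcommand{\edb}{\mathit{edb}}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Unary Choices Replace Order in Stable Logic Programming with Counting:\\
Databases of Fixed Signature Are Numbered in Polylogarithmically Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marek and Remmel \cite{mr} proved that Stable Logic Programming solves all
$\mathit{NP}$ search problems uniformly, using an extensional database that
presents the instance as an ordered tape. For unordered databases, the
standard remedy is to guess an order. We prove that, when counting is
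available, it is enough to guess a constant number of subsets. Specifically,
for every finite relational signature there are a constant $c$ and a single
program with the following property. Every database with $n$ elements has $c$
subsets from which the program derives an isomorphic copy of the database on
$\{0,\ldots,n-1\}$, in $O(\log^2 n)$ first-order counting steps. Unsuitable
subsets are rejected. The program is given a segment of the integers, but
nothing that links integers to elements. It follows that counting programs
whose only choices are unary solve exactly the isomorphism-invariant
$\mathit{NP}$ search problems with unary solutions and $O(n)$-bit
certificates. It also follows that structures of any fixed signature have
canonical forms computable in $O(n)$ bits of work space. The constant $c$
cannot be made independent of the signature.
\end{abstract}

\section{Introduction}

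The motivation for this paper is the way in which Answer Set Programming is
used. An instance of a problem is written down as a set of facts. A fixed
program guesses a candidate solution, derives its consequences, and discards
it if a constraint is violated. The solutions are then read from the stable
models \cite{gl,mt}. The facts normally describe only the instance. A graph,
for example, arrives as its vertices and edges, in no particular order.

Marek and Remmel \cite{mr} asked what such programs can compute, and showed
that a single program handles all $\mathit{NP}$ search problems. Their
extensional database, however, is the initial tape of a Turing machine, so the
elements of the instance have been numbered before the program starts.
The theorems of Fagin \cite{fagin} and Schlipf \cite{schlipf} on decision
problems need no numbering, because a linear order can be guessed. But this
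is a binary guess with $n!$ outcomes, and it is made even when the solution is
just a subset of the $n$ elements. We ask how much a program really has to
guess in order to do the numbering itself.

Some guessing is unavoidable. Fixed-point logic with counting captures
polynomial time on ordered structures \cite{imm} and on graph classes with an
excluded minor \cite{grohe}, but Cai, F\"urer and Immerman \cite{cfi} showed
that it fails to do so in general. Recently Goenka and Thakkar \cite{gt}
defined a canonical copy of every graph by adding to fixed-point logic
quantifiers that count relations modulo two primes. The relations counted
there are not unary.

There is also a substantial algorithmic literature on avoiding the $n!$
orders. Corneil and Goldberg \cite{cg} canonize graphs in time $2^{O(n)}$,
Luks \cite{luks} tests hypergraph isomorphism within the same bound, and Babai
\cite{babai19} canonizes graphs in quasipolynomial time. These algorithms are
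sequential, and they store partitions or permutations of the vertices.
Random labels are known to give graph neural networks full expressive power
when the labels are long enough to be distinct \cite{acgl}. Anastos, Kwan and
Moore \cite{akm} showed that a few random changes to the edges make any graph
easy to canonize.

The goal of this paper is to prove that a constant number of bits per element
is enough, for every database of a fixed signature
(Theorem~\ref{main}). Two features of the result should be stressed. First,
the bits are placed on elements only. Passing from an $r$-ary database to its
incidence graph would place bits on up to $n^r$ tuples, so this usual reduction
to graphs is of no use here. Second, decoding takes only $O(\log^2n)$ parallel
steps. We obtain an order-free analogue of the Marek--Remmel theorem for
linear nondeterminism (Theorem~\ref{capture}). We also obtain canonical forms,
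and hence isomorphism tests, in $O(n)$ bits of space, which is less than it
takes to write down one permutation (Corollary~\ref{space}). Our constants are
very large. Moreover, different successful guesses may give different copies,
so we do not obtain canonization in polynomial time.

The proof builds a sequence of partitions that does not depend on the guess.
The guessed bits serve only to give distinct names to classes that are far
apart. Wherever no such classes can be found, the database is shown to fall
into small independent parts. Several ideas are borrowed. Measuring distance
by distinguishing sets comes from Babai \cite{babai81}, and the reduction to a
sparse graph is in the spirit of Zemlyachenko \cite{zkt}.
Lemma~\ref{cluster} is a relative of the support theorems of \cite{bgs,ad},
proved by a rank argument of the kind used in \cite{rw}. The decomposition is
a quantitative counterpart of mutual algebraicity \cite{lt}.

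\section{Technical preliminaries}\label{prelim}

We fix a finite relational signature whose arities are at most $r\geq2$. A
{\em database} $A$ is a finite nonempty structure of this signature, with
universe $V$ of size $n$. A {\em copy} of $A$ is an isomorphic structure on
$\{0,\ldots,n-1\}$. Logarithms are binary. Two tuples are {\em disjoint} if
they have no common entry.

We adjoin to $V$ a separate sort of {\em numbers} $0,\ldots,(n+1)^b$, with
order, addition and multiplication. Here $b$ is a constant, taken as large as
needed. A {\em counting formula} is a two-sorted first-order formula that may
use conditions $N=\#\{\bar x:\varphi\}$. A {\em counting procedure} maintains
a fixed finite list of relations, initially empty. In each {\em step} it
redefines all of them by fixed counting formulas. We write $C^K$ for
first-order logic over $V$ with $K$ variables and the quantifiers
$\exists^{\geq i}$. The following facts are standard \cite{imm,otto}.
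\begin{enumerate}
\item[(P1)] The relations on numbers computed by a procedure depend only on
the isomorphism type of its input.
\item[(P2)] One step can be evaluated in logarithmic space. Hence $h$ steps
can be evaluated in space $O(h\log n)$.
\item[(P3)] For fixed $n$ and fixed numerical arguments, the result of $h$
steps is defined by a $C^{K'}$ formula of quantifier depth $O(h)$, where $K'$
depends only on the procedure.
\item[(P4)] Polynomially many steps can be expressed in fixed-point logic with
counting. They suffice for any polynomial time computation on relations on
numbers.
\end{enumerate}

A {\em coloring} of a set $X\subseteq V$ assigns numbers to its tuples of
length at most $K$, where $K$ is fixed in the next section. Tuples of
different lengths are always kept in different classes. To {\em record} a
relation is to split the color classes according to it. To {\em refine} a
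coloring is to replace its classes by the $C^K$ types of quantifier depth
$\lceil\log n\rceil+K$, taken in the structure on $X$ whose relations are the
old classes. This takes $O(\log n)$ steps of the Weisfeiler--Leman method,
with new colors numbered lexicographically \cite{cfi,otto,gv}. The new
partition depends only on the old partition, and not on the names of the
colors. After refining, the color of a tuple determines the colors of its
subtuples and rearrangements.

We use two probabilistic results besides the Chernoff bound. The
{\em Local Lemma} \cite{as} concerns events determined by independent
variables. If each event has probability at most $p$ and shares variables with
at most $d\geq1$ others, and $4pd\leq1$, then some outcome avoids all of them.
The {\em polynomial Littlewood--Offord inequality} \cite{ctv,mnv} says that for
every $w$ there are $C,\beta>0$ with the following property. Let $f$ be a real
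multilinear polynomial of degree $a$, where $1\leq a\leq w$, that has $m$
monomials of degree $a$ with nonzero coefficients on pairwise disjoint sets of
variables. Then $f$ vanishes at a uniformly random $\pm1$ assignment with
probability at most $Cm^{-\beta}$.

Finally we describe our programs. The extensional database $\edb(A)$ contains
the facts of $A$, equality, and $\mathit{elem}(v)$ for $v\in V$. It also
contains the numbers with their order and arithmetic, the predicates
$\mathit{succ}$ and $\mathit{last}$ on them, and $\mathit{pos}(i)$ for $i<n$.
No fact relates an element to a number. A {\em unary-choice program} consists
of the following clauses.
\begin{enumerate}
\item {\em Choice pairs} $u(X)\leftarrow d(X),\neg u'(X)$ and
$u'(X)\leftarrow d(X),\neg u(X)$, where $d$ is $\mathit{elem}$ or
$\mathit{pos}$.
\item {\em Clocked clauses}. These define a list of further predicates, each
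with a numerical time argument. If the head has time $T$, then each clocked
atom in the body either has time $T$ and a predicate earlier in the list, or
has time $T'$ with $\mathit{succ}(T',T)$ in the body. Atoms in the body may be
negated or may occur in a count $N=\#\{\bar X:q(\ldots)\}$.
\item The constraint
$\mathit{bad}\leftarrow\mathit{last}(T),\neg\mathit{accept}(T),
\neg\mathit{bad}$, where $\mathit{accept}$ is clocked.
\end{enumerate}
Once the extensional atoms are evaluated, the ground clocked clauses have no
cyclic dependencies. We treat counts like negative literals in the
Gelfond--Lifschitz reduct. The stable models then correspond one-to-one to the
choices for which $\mathit{accept}$ is derived at the last time. For a given
choice, the clocked clauses are evaluated by a counting procedure.

\section{Uniform coding of unordered databases by a Logic Program}
\label{coding}

In this section we describe a counting procedure $\Can$ and the program that
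runs it. Put
\[
\eta=9(2r+8),\qquad g=\eta r+1,\qquad k=4g,\qquad w=rk,\qquad K=2w.
\]
A constant $M$ will be supplied by Lemma~\ref{signs}. After that we take a
power of two $s_0$ so large that all estimates below hold for $s\geq s_0$.

The guess $\chi$ gives each element $v$ a {\em tag} in $\{0,\ldots,s_0-1\}$
and {\em signs} $\xi_{\nu,i}(v)=\pm1$ for $1\leq\nu\leq M$ and
$1\leq i\leq w$. Thus $\chi$ consists of $c=\log s_0+Mw$ subsets of $V$. For a
tuple $\bar u$ of length at most $w$, let
$\xi_\nu(\bar u)=\prod_i\xi_{\nu,i}(u_i)$. A list of tuples is identified with
its concatenation.

A {\em part} is a set $X\subseteq V$ with a coloring $\rho$ of its tuples of
length at most $r$. Its {\em cells} are the classes of single elements under
$\rho$. Initially $V$ is the only part, and $\rho$ tells which relations of
$A$ contain a tuple. The procedure runs in {\em phases}. At the start of a
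phase of {\em scale} $s$, all cells have size at most $s$. We put
\[
t=\lfloor s^{1/\eta}\rfloor,\qquad \tau=t^{2r+8},\qquad
L=\lfloor r\log s\rfloor+2,\qquad J=rL+1,
\]
so that $\tau^9\leq s$. A set is {\em big} if it has more than $s/t^2$
members. The first scale is $n$, the scale following $s$ is
$\lfloor s/t\rfloor$, and phases continue while the scale is at least $s_0$.

A phase treats all parts in parallel. In a part $X$ it maintains a coloring
that starts from $\rho$, with longer tuples colored only by their length, and
only becomes finer. The word ``cell'' keeps its meaning from the start of the
phase.

\paragraph{A round.}
A round works with a recorded set of tuples of length at most $r$, called
{\em items}. Each element will occur in at most $t^r$ items.
\begin{enumerate}
\item[(R1)] Refine twice, obtaining first $\delta$ and then $\gamma$. A
{\em family} is a class of $\gamma$ that consists of items. The remaining
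operations are performed in every family $\cT$.

\item[(R2)] For $x,y\in\cT$ let
\[
H(x,y)=\{\bar z\in\cT^{k-1}:\gamma(x,\bar z)\neq\gamma(y,\bar z)\}.
\]
Put $H_0=H(x,y)$. An element is {\em heavy} for $H_i$ if it occurs in more than
$|H_i|/(2wt)$ of its tuples. Obtain $H_{i+1}$ by deleting the tuples that
contain a heavy element. Call $x$ and $y$ {\em close} if
$|H_{i+1}|\leq|H_i|/2$ for all $i$.

\item[(R3)] Let $\mathrm{dist}$ be distance in the graph of close pairs. A
close pair $x,y$ is {\em tight} if
$\mathrm{dist}(x,z)\neq\mathrm{dist}(y,z)$ for at most $t^{r+2}$ items
$z\in\cT$. The components of the graph of tight pairs are the {\em clusters}.

\item[(R4)] The {\em fingerprint} of $x$ is the list, over all $\nu$ and all
colors $\alpha$, of the integers
\[
\sum_{\bar z\in\cT^{k-1},\ \gamma(x,\bar z)=\alpha}\xi_\nu(\bar z)
\qquad\mbox{and}\qquad
\sum_{z\in\cT,\ \mathrm{dist}(x,z)<\infty}\mathrm{dist}(x,z)\,\xi_\nu(z).
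\]
{\em Fail} if two items in different clusters of $\cT$ have equal
fingerprints. Otherwise make the clusters color classes, ordering them by
their least fingerprints.
\end{enumerate}

\paragraph{A phase.}
Let $\Gamma_0$ be the edgeless graph on $X$. For $\ell=1,\ldots,r$,
{\em stage} $\ell$ consists of the following operations.
\begin{enumerate}
\item[(S1)] Take as items all $1$-tuples, and all tuples of length at most $r$
that lie in one component of $\Gamma_{\ell-1}$ of size at most $t$. Record this
set. An element occurs in at most $r^2t^{r-1}\leq t^r$ items.

\item[(S2)] Perform $J+1$ rounds. Write $\delta_j,\gamma_j$ for the colorings
of round $j$, and $\cK_j(x)$ for the cluster of $x$ in that round. Say that $x$
is {\em $j$-exceptional over} a tuple $\bar p$, of length at most $r$, if at
most $\tau$ items $y\in\cK_j(x)$ satisfy
$\delta_j(y,\bar p)=\delta_j(x,\bar p)$.

\item[(S3)] Form $\Gamma_\ell$ by adding edges to $\Gamma_{\ell-1}$: join the
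first entry of $x$ to an element $v$ whenever $\cK_{J+1}(x)$ is big and $x$ is
$J$-exceptional over $v$. Record the edges and the connectivity relation of
$\Gamma_\ell$.
\end{enumerate}
After stage $r$ the phase ends as follows. Components are now those of
$\Gamma_r$.
\begin{enumerate}
\item[(E1)] Perform one more round, with the items of stage $r$.

\item[(E2)] Give each element of a component $W$ with $|W|>t$ the fingerprint
that lists $\sum_{v\in W\cap D}\xi_{\nu,1}(v)$ for all $\nu$ and all cells $D$.
{\em Fail} if two such elements lie in the same cell and in different
components, and have equal fingerprints. Otherwise split the color classes by
these fingerprints.

\item[(E3)] Call a component, and its elements, {\em regular} if it has at
most $t$ elements and each of its nonempty tuples of length at most $r$ lies
in a big color class. Record regularity and refine twice, obtaining first
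$\gamma^*$ and then $\rho'$. The new parts are the regular components and, if
it is nonempty, the set of all other elements. Each is colored by $\rho'$.
\end{enumerate}
A tuple in $X$ is cut into {\em pieces} by the new parts. Its {\em pattern} is
the resulting partition of its positions.

\paragraph{The output.}
After the last phase, {\em fail} unless the tags are distinct within each cell
of each part. Cell colors and tags now order each part, and so give a copy of
it, including $\rho$ and $\chi$. We then go back through the phases. Given
copies of the new parts of $X$, place them one after another in lexicographic
order, repeating each according to its multiplicity. Each tuple of positions
now has a pattern and $\rho'$-colors for its pieces. Give it the $\rho$-color
of the tuples in $X$ with the same pattern and the same colors of pieces.
Lemma~\ref{phase} shows that this color is unique. The copy obtained for $V$
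is the output.

\paragraph{The program.}
We can now write the program $P_{\Can}$. It has a clocked predicate for each
relation $R$ maintained by $\Can$. It also has a clocked predicate $h_\varphi$
for each subformula $\varphi$ of the formulas $\varphi_R$ that redefine these
relations. Domain predicates are omitted from the bodies.
\begin{enumerate}
\item[Group 1.] There are $c$ choice pairs over $\mathit{elem}$, which select
$\chi$.
\item[Group 2.] These clauses evaluate formulas. For atomic $\varphi$, the
predicate $h_\varphi$ copies the corresponding atom, taken at time $T$ if it is
clocked. Further,
\begin{align*}
h_{\neg\varphi}(\bar X,T)&\leftarrow\neg h_\varphi(\bar X,T)\\
h_{\varphi\wedge\psi}(\bar X,T)&\leftarrow
 h_\varphi(\bar X,T),\ h_\psi(\bar X,T)\\
h_{\exists Y\varphi}(\bar X,T)&\leftarrow h_\varphi(\bar X,Y,T)\\
h_{\#\varphi}(\bar X,N,T)&\leftarrow
 N=\#\{\bar Y:h_\varphi(\bar X,\bar Y,T)\}.
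\end{align*}
\item[Group 3.] These clauses perform a step:
$R(\bar X,T)\leftarrow\mathit{succ}(T',T),\ h_{\varphi_R}(\bar X,T')$.
\item[Group 4.] The predicate $\mathit{accept}$ holds once the procedure has
finished without failing, and the constraint demands it. A finished procedure
leaves its relations unchanged.
\end{enumerate}
The same translation applies to every counting procedure with polynomially
many steps.

\section{Main Results}

We begin with the cost of the construction.

\begin{proposition}\label{cost}
$\Can$ is a counting procedure that stops after $O(\log^2n)$ steps.
\end{proposition}
\pf All tables have bounded arity. Data belonging to a part are indexed by its
elements and by the number of the phase. Every entry of a fingerprint is a
difference of two counts, and lists indexed by numbers are compared and ranked
by counting formulas. Since $|H(x,y)|\leq s^w$, operation (R2) needs
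$O(\log s)$ steps. Distances and components need $O(\log n)$ steps, by
doubling. So a round takes $O(\log n)$ steps and a phase takes
$O(\log s\log n)$. The scale following $s$ is at most $s^{1-1/(2\eta)}$, so the
logarithms of the scales sum to $O(\log n)$. Assembling the output takes $O(1)$
steps per phase, because multiplicities and offsets are obtained by counting
elements. \eop

\begin{theorem}\label{main}
For every database $A$ of the fixed signature and every $\chi$, the procedure
$\Can$ either fails or outputs a copy of $(A,\chi)$. For every $A$ there is a
$\chi$ on which it does not fail. Thus $\edb(A)\cup P_{\Can}$ has a stable
model, and each of its stable models contains a copy of $A$, derived within
$O(\log^2n)$ time steps.
\end{theorem}

Consider the {\em ideal run}, in which clusters, and the components in (E2),
receive arbitrary distinct names in place of fingerprints. Its partitions,
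graphs and parts depend only on $A$. By induction, a real run has the same
partitions, graphs and parts for as long as it has not failed. The next three
lemmas analyze one phase of the ideal run in one part, assuming that its cells
have size at most $s$. A fourth lemma supplies the signs.

A set of items is {\em indiscernible} in a round if all lists of $k$ distinct
members of it have the same color under $\gamma$. If the set has at least $k$
members, the same then holds for shorter lists of any given length.

\begin{lemma}\label{cluster}
Let $\cK$ be a big cluster of some round.
\begin{enumerate}
\item[(a)] $\cK$ contains an indiscernible set of size at least $s/\tau$.
\item[(b)] For every tuple $\bar p$ of length at most $r$, the color
$\delta(x,\bar p)$ is the same for all but at most $\tau$ items $x\in\cK$.
\end{enumerate}
\end{lemma}
\pf We first bound the diameter of $\cK$. Let $x_0,\ldots,x_h$ be a simple path
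of tight pairs, and put $d=\mathrm{dist}(x_0,x_h)$. Each $x_i$ is at distance at
least $d/2$ from one of the ends. Hence $\mathrm{dist}(x_i,\cdot)$ changes
along at least $d/2$ edges of the path. By tightness,
$(h+1)d/2\leq ht^{r+2}$, so $d\leq2t^{r+2}$.

If $x$ and $y$ are close, then $H_i$ is empty for $i>w\log s$. Each $H_i$ has
at most $2w^2t$ heavy elements. So some set of at most $t^2$ elements meets
every tuple of $H(x,y)$. Also $H(x,z)\subseteq H(x,y)\cup H(y,z)$. Thus for any
$x,y\in\cK$, some $2t^{r+4}$ elements meet every tuple of $H(x,y)$. Let
$B(x,y)$ be the set of items containing one of these elements. It has size at
most $\sigma=t^{2r+5}$. In a list of $k$ items of the family, replacing $x$ by
$y$ preserves the color under $\gamma$, provided that the other members avoid
$B(x,y)$.

Choose $z_1,\ldots,z_k\in\cK$ independently and uniformly. Call $x\in\cK$
{\em typical} if $z_j\notin B(x,z_i)$ for all $i\neq j$. By taking
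expectations, we can fix the $z_i$ so that at most $k^2\sigma$ items are not
typical. Draw an arc from $x$ to each other member of $\bigcup_iB(x,z_i)$.
Suppose that $x_1,\ldots,x_k$ are distinct, typical, and span no arc. Then we
may replace $x_i$ by $z_i$ for $i=1,\ldots,k$ in turn without changing the
color. So every independent set of typical items is indiscernible. As
out-degrees are at most $k\sigma$, the graph is $(2k\sigma+1)$-colorable. This
gives an indiscernible set of size at least
$(s/t^2-k^2\sigma)/(2k\sigma+1)\geq s/\tau$, which proves (a).

For (b), fix a set of colors. Let $Y_{\bar q}$ consist of the $x\in\cK$ for
which $\delta(x,\bar q)$ is in this set. Suppose that $Y_{\bar p}$ and
$\cK\setminus Y_{\bar p}$ both have more than $\tau$ members. Choose typical
items $y_1,\ldots,y_t$ from the first and $y'_1,\ldots,y'_t$ from the second,
independently and uniformly. The probability of a repetition or an arc is at
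most $4t^2(k\sigma+1)/(\tau/2)<1$. So we may assume that these are $2t$
distinct items forming an indiscernible set.

Let $P$ be the product of the cells of the entries of $\bar p$. For each
$g$-element set $G\subseteq\{1,\ldots,t\}$ define a function on $P$ by
\[
f_G(\bar q)=\prod_{i\in G}
\bigl([y_i\in Y_{\bar q}]-[y'_i\in Y_{\bar q}]\bigr),
\]
where brackets denote truth values. It is nonzero, since $f_G(\bar p)=1$. The
inner product of $f_G$ and $f_{G'}$ is determined by the $\gamma$-color of the
list of the at most $4g=k$ items involved. If $i\in G\setminus G'$, then
exchanging $y_i$ and $y'_i$ preserves this color and negates the inner product.
So the functions are pairwise orthogonal, and
\[
\binom{t}{g}\leq|P|\leq s^r<(t+1)^{g-1}.
\]
This is false for large $t$.

Hence, in the partition of $\cK$ by $\delta(\cdot,\bar p)$, every union of
classes has size at most $\tau$ or at least $|\cK|-\tau$. If all classes had
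size at most $\tau$, some union would have size in $(\tau,2\tau]$. This is
impossible because $|\cK|>3\tau$, and (b) follows. \eop

So in a big cluster at most $\tau$ items are exceptional over a given tuple,
and all the others have the same color over it. Within a stage, clusters shrink
and colorings become finer. Therefore a $j$-exceptional item is
$j'$-exceptional over the same tuple for all $j'\geq j$. We next show that an
exception can always be traced to a single element.

\begin{lemma}\label{single}
In any stage, suppose that $\cK_J(x)$ is big and that $x$ is $1$-exceptional
over $\bar p$. Then $x$ is $J$-exceptional over some entry of $\bar p$.
\end{lemma}
\pf The tuple $\bar p$ is not empty, since a big cluster lies within one color
class. By induction on its length, it suffices to prove the following for
$j+L\leq J$: if $x$ is $j$-exceptional over $(\bar q_0,v_0)$, then it is
$(j+L)$-exceptional over $\bar q_0$ or over $v_0$.

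Let $\bar q$ range over the product of the cells of the entries of $\bar q_0$,
and $v$ over the cell of $v_0$. For $0\leq i<L$, let $\Theta_i$ consist of the
triples $(y,\bar q,v)$ such that $y\in\cK_j(x)$ is $j$-exceptional over
$(\bar q,v)$, but is $(j+i)$-exceptional neither over $\bar q$ nor over $v$.
These sets decrease with $i$. Each pair $(\bar q,v)$ occurs in at most $\tau$
triples. Let $N_i$ be the number of triples of $\Theta_i$ that begin with $x$.
We show that $N_{i+1}\leq N_i/2$ for $i\leq L-2$. Since $N_0\leq s^r$, this
gives $N_{L-1}=0$, as required.

Suppose that $N_{i+1}>N_i/2$, and write $N=N_i$. Take an indiscernible set
$I\subseteq\cK_{j+i+2}(x)$ of size $m\geq s/\tau$. The relation $\Theta_i$ is
definable with quantifier depth at most $r$ from the coloring at the end of
round $j+i$, and similarly for $\Theta_{i+1}$ one round later. Hence every
$y\in I$ begins exactly $N$ triples of $\Theta_i$ and $N_{i+1}$ triples of
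$\Theta_{i+1}$. Let $E$ be the set of triples of $\Theta_{i+1}$ that begin in
$I$. Then $|E|>mN/2$.

The number of $v$ with $(y,\bar q,v)\in\Theta_i$ is determined by
$\delta_{j+i+1}(y,\bar q)$. By Lemma~\ref{cluster}(b), it has one value
$a(\bar q)$ for all but $\tau\leq m/2$ members $y$ of $I$. By the definition of
$\Theta_{i+1}$, it has this value whenever $y$ and $\bar q$ occur together in
$E$. Define $b(v)$ in the same way, counting $\bar q$ instead of $v$. Counting
the triples of $\Theta_i$ that begin in $I$ gives
\[
\sum_{\bar q}a(\bar q)\leq2N,\qquad \sum_vb(v)\leq2N,\qquad
a(\bar q)\leq\frac{2s\tau}{m}\leq2\tau^2.
\]
In particular, at most $2N$ tuples $\bar q$ occur in $E$.

Let $e(v)$ be the number of triples of $E$ that end with $v$. At most $b(v)$ of
them begin with any one item. So the number of ordered pairs
$(y,\bar q,v),(y',\bar q',v)$ of triples of $E$ with $y\neq y'$ is at least
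\[
\sum_v\max\{0,e(v)-b(v)\}^2\geq\frac{(mN/2-2N)^2}{s}\geq\frac{m^2N^2}{16s},
\]
by the Cauchy--Schwarz inequality. Some fixed $\bar q,\bar q'$ therefore
account for at least $m^2/(64s)\geq s/(64\tau^2)$ of these pairs. An item takes
part in at most $4\tau^3$ of the pairs for this $\bar q,\bar q'$. As
$s\geq\tau^9$, we can greedily select $g$ pairs whose $2g$ items are distinct.
Thus
\[
\exists\bar q\,\exists\bar q'\ \bigwedge_{h=1}^g\exists v\,
\bigl(\Theta_i(y_h,\bar q,v)\wedge\Theta_i(y'_h,\bar q',v)\bigr)
\]
holds for one list of $2g$ distinct members of $I$. By indiscernibility it
holds for all such lists, and there are at least $(s/(2\tau))^{2g}$ of them.
But the formula has at most $s^{2r+g}\tau^{2g}$ solutions. Since $g\geq4r$, we
get $s\leq16\tau^8$, a contradiction. \eop

\begin{lemma}\label{phase}
\begin{enumerate}
\item[(a)] The cells of the new parts have size at most $s/t$.
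\item[(b)] The $\rho$-color of a tuple of length at most $r$ is determined by
its pattern and the $\rho'$-colors of its pieces.
\end{enumerate}
\end{lemma}
\pf (a) We first show that an element has at most $\tau^2$ neighbors in any
one cell $D$ in the graph $\Gamma_r$. Consider one stage. All members of a big
cluster of round $J+1$ are $J$-exceptional over the same number of elements of
$D$. By Lemma~\ref{cluster}(b), this number is at most
$s\tau/(s/t^2)=t^2\tau$. So an element gains at most $t^{r+2}\tau$ neighbors in
$D$ as the first entry of items. On the other hand, at most $st^r$ items begin
in $D$. They form at most $t^{r+2}$ big clusters in round $J$, and each of these
has at most $\tau$ items exceptional over a given element. Summing over the
stages gives at most $2rt^{r+2}\tau\leq\tau^2$ neighbors.

Now let $\cK$ be a big cluster of $1$-tuples in the round (E1). We show by
induction on $i$ that every ball $B_i(v)$ of radius $i$ in $\Gamma_r$ meets
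$\cK$ in at most $\tau$ elements. This is clear for $i=0$. Build $B_{i+1}(v)$
from $B_i(v)$ by adding the balls $B_i(v')$ for the neighbors $v'$ of $v$, one
cell of neighbors at a time. Whether $u$ belongs to an intermediate set is
determined by $\delta(u,v)$, because distances are definable with quantifier
depth $\lceil\log n\rceil$. So each intermediate set meets $\cK$ in at most
$\tau$ or at least $|\cK|-\tau$ elements. One cell adds at most $\tau^3$
elements of $\cK$, and $|\cK|>\tau^3+2\tau$. Hence the first alternative holds
throughout.

It follows that, after (E2), an element of a component with more than $t$
elements lies in a color class of size at most $\max\{\tau,s/t^2\}$. Next
consider an element of an irregular component with at most $t$ elements. That
component contains a tuple from a class of size at most $s/t^2$. Every element
of the same $\rho'$-color also lies in a component of size at most $t$ that
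contains a tuple from this class. So there are at most $s/t$ such elements.
Finally, regular components have at most $t\leq s/t$ elements.

(b) Up to rearrangement, write a tuple as $(\bar u,\bar p)$, where $\bar u$
consists of its regular entries. We may assume that $\bar u$ is not empty. The
{\em shape} of $\bar u$ is its pattern together with the $\gamma^*$-colors of
its pieces. We claim that
\begin{equation}\label{shape}
\rho(\bar u,\bar p)=\rho(\bar u',\bar p)
\quad\mbox{whenever $\bar u$ and $\bar u'$ have the same shape.}
\end{equation}
The components of $\Gamma_0,\ldots,\Gamma_r$ induce $r+1$ successively coarser
partitions of the at most $r$ positions of $\bar u$. They induce the same
partitions for $\bar u'$. Choose $\ell$ such that $\Gamma_{\ell-1}$ and
$\Gamma_\ell$ induce the same partition. It cuts $\bar u$ into items
$x_1,\ldots,x_m$ of stage $\ell$, lying in distinct components of
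$\Gamma_\ell$. It cuts $\bar u'$ likewise into $x'_1,\ldots,x'_m$. The items
$x_i$ and $x'_i$ have the same clusters in that stage, and these clusters are
big by regularity. By Lemma~\ref{single} and (S3), neither item is
$1$-exceptional over a tuple that avoids its own component of $\Gamma_\ell$.

For $i=1,\ldots,m$, choose $z_i\in\cK_1(x_i)$ that avoids all components of
$\Gamma_\ell$ meeting $\bar u$ or $\bar u'$, and that is not $1$-exceptional
over either of
\[
(z_1,\ldots,z_{i-1},x_{i+1},\ldots,x_m,\bar p),\qquad
(z_1,\ldots,z_{i-1},x'_{i+1},\ldots,x'_m,\bar p).
\]
These conditions exclude at most $2rt^{r+1}+2\tau$ items, so the choice is
possible. The first displayed tuple avoids the component of $x_i$, and the
second avoids that of $x'_i$. By Lemma~\ref{cluster}(b), we may therefore
replace $x_i$ by $z_i$, and $x'_i$ by $z_i$, without changing $\rho$. Both sides
of (\ref{shape}) thus equal $\rho(z_1,\ldots,z_m,\bar p)$, with the entries in
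their original positions. This proves the claim.

Now let $(\bar u',\bar p')$ have the same pattern and the same $\rho'$-colors
of pieces as $(\bar u,\bar p)$. Since $\rho'(\bar p)=\rho'(\bar p')$, and
$\rho'$ is obtained by refining $\gamma^*$, some $\bar u''$ of the same shape
as $\bar u$ satisfies $\rho(\bar u'',\bar p')=\rho(\bar u,\bar p)$. By
(\ref{shape}), this color is also $\rho(\bar u',\bar p')$. \eop

It remains to find the signs. A {\em test of scale} $s$ consists of a set
$S\subseteq V$ with $|S|\leq s^2$ and a function $F:S^a\to\mathbb Z$, where
$1\leq a\leq w$. We require $F$ to be nonzero on
$t=\lfloor s^{1/\eta}\rfloor$ pairwise disjoint tuples, called its
{\em witnesses}. The signs {\em pass} the test if
$\sum_{\bar u}F(\bar u)\xi_\nu(\bar u)\neq0$ for some $\nu$. The number of
scales is unbounded, so signs must be reused. A direct application of the
Local Lemma does not work, because a test of large scale overlaps too many
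tests of small scale. We shall instead reserve a sparse set of elements for
each scale.

\begin{lemma}\label{signs}
There is an $M$, depending only on $r$, such that the following holds for all
sufficiently large $s_0$. Suppose that for each scale $s$ of a phase of $\Can$
we are given tests of scale $s$, and that each element belongs to the sets of
at most $s^4$ of them. Then some assignment of signs passes all the tests.
\end{lemma}
\pf Let $\epsilon=1/(100\eta w)$. Divide the phases into residue classes modulo
a sufficiently large constant, and give each class its own values of $\nu$.
It then suffices to treat scales $s_1>\cdots>s_h$ with
$s_{i+1}\leq s_i^\epsilon$.

Let $R_i$ relate two elements if they are equal or lie in the set of a common
test of scale $s_i$. Define reflexive symmetric relations by composition:
\[
D_{h+1}=\mbox{equality},\qquad D_i=D_{i+1}^2\,R_i\,D_{i+1}^2 .
\]
Then $D_{i+1}\subseteq D_i$. Neighborhoods under $R_i$ have size at most
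$2s_i^6$, so by induction those under $D_i$ have size at most $s_i^7$. Call
$U\subseteq V$ {\em $i$-sparse} if every $D_i$-neighborhood contains at most $w$
of its elements. We prove the following by descending induction on $i$.
\begin{quote}
For every $i$-sparse $U$ there are signs that pass all tests of scales
$s_i,\ldots,s_h$, however they are modified on $U$.
\end{quote}
The case $i=h+1$ is empty, and $i=1$, $U=\emptyset$ gives the lemma. For the
step write $s=s_i$ and $D=D_{i+1}$. Let $d\leq s^{7\epsilon}$ be the largest
size of a $D$-neighborhood.

Call an element {\em blocked} if its $D^2$-neighborhood meets $U$. Consider a
test of scale $s$ with set $S$. The elements of $U$ that block members of $S$
lie in a single $D_i$-neighborhood. So at most $wd^2$ members of $S$ are
blocked. We can then greedily find at least $(t-wd^2)/(wd^4)$ witnesses that
have no blocked entries and have pairwise disjoint $D^2$-neighborhoods.

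Select elements independently with probability $p=1/(2wd^2)$. Say that one of
these witnesses {\em succeeds} if the selected elements in its
$D^2$-neighborhood are exactly its entries. The witnesses succeed
independently, each with probability at least $p^w/2$. By the choice of
$\epsilon$, the expected number of successes is at least $2\sqrt t$. So there
are fewer than $\sqrt t$ with probability at most $\exp(-\sqrt t/4)$. This
event shares variables with the corresponding events of at most
$s^6d^4\leq s^7$ other tests. By the Local Lemma, we may fix a selection with
at least $\sqrt t$ successes for every test of scale $s$.

Let $Z$ be the set of selected, unblocked elements that have at most $w$
selected elements in their $D^2$-neighborhood. It is disjoint from $U$ and
contains the entries of all successful witnesses. A $D$-neighborhood that meets
$Z$ contains no element of $U$ and at most $w$ elements of $Z$. Hence $U\cup Z$
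is $(i+1)$-sparse. Take the signs given by the induction hypothesis for
$U\cup Z$, and choose the signs on $Z$ afresh at random. All tests of smaller
scale are still passed, whatever happens on $U$.

For a test of scale $s$ we have $|S\cap U|\leq w$. Fix $\nu$ and one of the at
most $2^{w^2}$ assignments of the signs $\xi_{\nu,1},\ldots,\xi_{\nu,w}$ on
$S\cap U$. The sum in the test becomes a multilinear polynomial in the signs on
$Z$. The successful witnesses give it at least $\sqrt t$ disjoint monomials of
top degree. So the probability that it vanishes for at least one assignment on
$S\cap U$ is at most $2^{w^2}Ct^{-\beta/2}\leq t^{-\beta/4}$. These events are
independent for different $\nu$. With $\lceil64\eta/\beta\rceil$ values of
$\nu$, they all occur with probability at most $s^{-8}$. A test shares elements
with at most $s^6$ others of its scale, so the Local Lemma completes the step.
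\eop

\noindent Proof of Theorem~\ref{main}:
Suppose first that $\Can$ does not fail. By Lemma~\ref{phase}(a), the bound on
cells holds in every phase. The final parts are copied correctly, since they
are ordered. Assume that the new parts of $X$ have been copied correctly.
Choose isomorphisms from them to their copies. Together these form a bijection
from $X$ to $\{0,\ldots,|X|-1\}$ that preserves $\chi$, patterns, and the
$\rho'$-colors of pieces. By Lemma~\ref{phase}(b), it carries $\rho$ to the
coloring that the procedure assigns. By induction, the output is a copy of
$(A,\chi)$.

Next we extract tests from the ideal run. Let $x$ and $y$ lie in different
clusters of a family $\cT$. Let $S$ be the union of the cells of the entries of
$x$. It contains the entries of all members of $\cT$. The functions below are
zero wherever they are not specified.

If $x$ and $y$ are not close, then $|H_{i+1}|>|H_i|/2$ for some $i$. Each tuple
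of $H_{i+1}$ meets at most $|H_i|/(2t)$ tuples of $H_i$. Hence $H(x,y)$ contains
$t$ disjoint tuples. Using the color numbers of the ideal run, put
$F(\bar z)=\gamma(x,\bar z)-\gamma(y,\bar z)$ for $\bar z\in\cT^{k-1}$.

If $x$ and $y$ are close, then they are not tight. Put
$F(z)=\mathrm{dist}(x,z)-\mathrm{dist}(y,z)$ for the $z$ at finite distance from
them. This is nonzero on more than $t^{r+2}$ items. An item meets at most
$rt^r$ items, so again there are $t$ disjoint witnesses.

In both cases, passing the test forces different fingerprints for $x$ and $y$,
whatever the real names of the colors are. In one round, an element belongs to
at most $(st^r)^2$ of these tests. In one phase, it therefore belongs to at
most $s^3$.

For (E2), arrange each component $W$ with $|W|>t$ in a cycle. For $u\in W$, let
$S_u$ be the union of the cells of the $t$ elements following $u$. For each
other component $W'$ that meets the cell of $u$, take the test on $S_u$ whose
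function is $1$ on $W$, $-1$ on $W'$, and $0$ elsewhere. It has $t$ witnesses,
and passing it rules out equal fingerprints for $W$ and $W'$. An element lies
in $S_u$ for at most $st$ elements $u$, and so in at most $s^2t\leq s^3$ of
these tests.

Choose signs by Lemma~\ref{signs}. The final cells of the ideal run have fewer
than $s_0$ elements, so we can also choose tags that are distinct within each
of them. By induction on the operations, the real run follows the ideal run
and never fails. The statement about $P_{\Can}$ follows from its construction
and Proposition~\ref{cost}. \eop

We now return to search problems. An {\em invariant search problem with unary
solutions} is an isomorphism-closed class $\mathcal S$ of structures $(A,S)$,
where $A$ is an instance and $S$ is a fixed-length list of subsets of its
universe. Say that $\mathcal S$ is in {\em linear} $\mathit{NP}$ if there are a
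constant $a$ and a polynomial time verifier such that a structure on
$\{0,\ldots,n-1\}$ belongs to $\mathcal S$ exactly when the verifier accepts it
with some certificate of $an$ bits. A program {\em solves} $\mathcal S$ if, for
every $A$, the solutions $S$ are exactly the values of designated choice
predicates in the stable models of the program together with $\edb(A)$.

\begin{theorem}\label{capture}
An invariant search problem with unary solutions is solved by a unary-choice
program if and only if it is in linear $\mathit{NP}$.
\end{theorem}
\pf A stable model of a unary-choice program is determined by $O(n)$ chosen
bits, and can be computed from them in polynomial time. This proves one
direction.

Conversely, let the program choose $S$. Let it also choose $\chi$ for the
signature of $(A,S)$, and $a$ subsets of $\mathit{pos}$ as a certificate. It
runs $\Can$ on $(A,S)$ and then, using (P4), runs the verifier on the resulting
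copy. It accepts if $\Can$ has not failed and the verifier accepts. By
Theorem~\ref{main} and invariance, some choice extending $S$ is accepted
exactly when $(A,S)\in\mathcal S$. \eop

\begin{corollary}\label{logic}
For each finite relational signature there are constants $c$ and $K'$ such
that the following hold.
\begin{enumerate}
\item[(a)] Every isomorphism-invariant polynomial time property of databases is
defined by a sentence $\exists U_1\cdots\exists U_c\,\varphi$, and also by a
sentence $\forall U_1\cdots\forall U_c\,\psi$. Here the $U_i$ range over sets of
elements, and $\varphi,\psi$ belong to fixed-point logic with counting.
\item[(b)] Every database with $n$ elements has an expansion by $c$ sets that
is characterized up to isomorphism by a $C^{K'}$ sentence of quantifier depth
$O(\log^2n)$.
\end{enumerate}
\end{corollary}
\pf For (a), use (P4) to say that $\Can$ does not fail and that its output has
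the property. The universal form follows by applying this to the complement.
For (b), take a $\chi$ on which $\Can$ does not fail. By (P3), a sentence of the
stated kind says that there are $n$ elements and that $\Can$ produces this
particular output. \eop

The bound on the number of steps has a consequence for ordinary Turing
machines. As usual, the read-only input and the write-only output are not
counted as work space.

\begin{corollary}\label{space}
For each finite relational signature, a deterministic machine with $O(n)$ bits
of work space computes, from any structure with $n$ elements, a copy that
depends only on its isomorphism type. In particular, isomorphism of
$n$-vertex graphs is decidable in space $O(n)$.
\end{corollary}
\pf By (P2) and Proposition~\ref{cost}, any bit of the output of $\Can$ can be
computed from $(A,\chi)$ in space $O(\log^3n)$. Enumerate all $\chi$. Among
those that do not fail, keep one whose output is lexicographically least,
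comparing outputs by recomputing their bits. This needs
$2cn+O(\log^3n)$ bits. By (P1), the least output depends only on the
isomorphism type of $A$. Print it without $\chi$. \eop

Thus the invariant properties decidable in space $O(n)$ have an effective
syntax on unordered databases. They are exactly the properties obtained by
running an arbitrary $O(n)$-space machine on this canonical copy, recomputing
its bits when needed.

Finally, we show that $c$ has to depend on the signature.

\begin{proposition}
For every $c\geq0$ there is an invariant polynomial time property of databases
of arity at most $3(2^c+1)$ that is not decided, through the existence of
stable models, by any unary-choice program with at most $c$ choice pairs over
$\mathit{elem}$.
\end{proposition}
\pf We use the construction of \cite{cfi} in its usual ternary form. Take a
connected cubic graph with a bit $b_v$ at each vertex. Each edge $e$ gives a
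pair of elements $e_0,e_1$, and this pair is named by its own unary relation. A
vertex $v$ with edges $e,f,h$ gives the triples $(e_i,f_j,h_l)$ with
$i+j+l\equiv b_v\pmod2$. For every $K'$ there is a graph for which the
structures with $\sum b_v$ even and odd are $C^{K'}$-equivalent.

Let $m=2^c+1$. Replace each pair by a set $X_e$ of $m$ elements, and replace
the unary relations by the equivalence relation with classes $X_e$. Fix a
reference enumeration of each $X_e$, so that every enumeration has a parity. A
$3m$-ary relation contains, for each $v$, the triples of enumerations of
$X_e,X_f,X_h$ whose parities sum to $b_v$ modulo two. Our property is that the
database has this form and that one can choose an enumeration of each class so
as to satisfy the relation at every vertex. It is decidable in polynomial time
by linear algebra, and for these databases it holds exactly when $\sum b_v$ is
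even.

Suppose that a program with at most $c$ choice pairs over $\mathit{elem}$
decides the property. Take $K'\geq3m$ as in (P3) for its clocked clauses, and
take an accepted choice on the even database. Each $X_e$ has two elements on
which the choices agree. Regard them as $e_0,e_1$, and name all other elements
individually. Make the same choices on the odd database.

The parity of an enumeration is determined by the positions of the named
elements and by which of $e_0,e_1$ comes first. So the two expanded databases
arise from the two equivalent ternary structures by adjoining the same named
elements and applying the same quantifier-free definitions. They are therefore
$C^{K'}$-equivalent. By (P3), with the choices over $\mathit{pos}$ held fixed,
the odd database is accepted too. This is a contradiction. \eop

\end{document}
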